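# THE CUBE-ROOT THRESHOLD FOR APPROXIMATE WORST CASES IN GAS NETWORKS WITH UNCERTAIN PRESSURE LOSS COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle and outer approximation methods for nonlinear robust optimization presuppose a routine that finds approximate worst cases. We study how accurate such a routine can be in polynomial time. The setting is stationary gas transport with the Weymouth equation, additive compressors and a fixed root pressure, where each pressure loss coefficient is known up to a factor $1+\delta$.

In a network with $n$ nodes and a total of $k$ entries and compressors, this uncertainty moves no squared pressure by more than $\exp(10\delta(k+1)^{2/3}n^{1/3})-1$ times the nominal range of squared pressures. The first-order term is optimal up to a constant factor. Conversely, assume P $\neq$ NP and let $\delta$ be of order $n^{-\alpha}$. For $\alpha\ge1/3$, no polynomial-time algorithm guarantees a tolerance of $\delta n^{1/3-\gamma}$ times the range for any $\gamma>0$. For $\alpha<1/3$, none guarantees any fixed fraction of the range below one. Both statements hold with a single compressor, zero demand and a robust constraint that is linear in the control.

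The constructions that attain the exponent $1/3$ use coefficients of exponentially different magnitudes. For fixed $\delta$, the hardness persists when all pipes are identical.

## 1. INTRODUCTION

A robust constraint requires $V(x;u)\le0$ for all $u$ in an uncertainty set $\mathcal U$. Evaluating $H(x)=\max_{u\in\mathcal U}V(x;u)$ is the adversarial problem, and it is in general non-convex. The methods of [11, 12] therefore work with approximate maximizers. Kuchlbauer [10] extends them to mixed-integer problems that are only generalized convex in $x$. The method assumes that approximate worst cases can be obtained for every tolerance, and it is illustrated on gas networks with one compressor on a cycle. We ask which tolerances can be obtained efficiently in this application.

Two kinds of data are uncertain in gas transport; see [14] for an overview. For demands, monotonicity reduces certain boxes to two scenarios [20], whereas validating a booking is coNP-hard [19]. For pressure loss coefficients, [1] develops semidefinite approaches, with simplifications for networks with at most one cycle. General linear systems with interval data are NP-hard to analyze [15]. We know of no earlier hardness result for uncertain coefficients in gas networks.

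Our contribution is a pair of bounds with matching exponents for the model of [10], with every coefficient in an interval of relative width $\delta$. Tolerances are measured relative to the nominal range of squared pressures.

First, we bound the effect of the uncertainty for every topology, all nominal coefficients and any number of exits (Theorem 3.4). With boundedly many entries and compressors, the effect vanishes if $\delta=o(n^{-1/3})$. In this regime one may simply use the nominal coefficients.

Second, unless P $=$ NP, no polynomial-time algorithm improves this guarantee by a power of $n$ (Theorem 4.4 and Corollary 5.2). If $\delta$ is of order $n^{-\alpha}$ with $\alpha<1/3$, it is NP-hard to tell whether the largest possible pressure at a given node lies near the bottom or near the top of the whole range. These instances have polynomial encoding length but exponentially spread coefficients. For fixed $\delta$, say one percent, identical pipes suffice. In all cases there is one control variable and $H$ is linear, so no convexity assumption on the decisions removes the difficulty.

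Several ideas from other fields enter the proofs. Bounded changes of conductances are known to alter random walks drastically [2, 7]. For arbitrary Markov chains, entrywise perturbation theory gives relative errors of order $\delta n$ in the stationary distribution [13]. Our upper bound rests on an $\ell_1$-estimate for electrical flows, in the spirit of [16] but for a different quantity. We prove it by reading flow paths as trajectories of colliding particles. The tools are a virial identity and an interaction functional of the type introduced by Glimm [8] and Bony [3]; see [18] for related collision estimates. The lower bound uses a truncated counter for the coin problem [6], where a threshold with exponent $1/3$ was found in [5]. Separating layers by scale to make a resistor network act in one direction appears in [17].

We end the introduction with the notion of approximation and the hardness result that we use.

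**Definition 1.1** (cf. [10]). *A scenario $u\in\mathcal U$ is an $\varepsilon_H$-worst case at $x$ if $V(x;u)\ge H(x)-\varepsilon_H$.*

**Theorem 1.2** ([9]). *There are rational constants $0<c_0<c_1\le1$ such that, for a loopless multigraph with $N$ edges, it is NP-hard to distinguish between the following two cases. Yes: some cut contains at least $c_1N$ edges. No: every cut contains at most $c_0N$ edges.*

## 2. THE ADVERSARIAL PROBLEM IN ROBUST GAS TRANSPORT

A network is a connected directed multigraph $(\mathcal V,\mathcal A)$ with $n$ nodes and a root $r$. Its arcs are pipes and compressors, and every cycle contains a pipe. A demand is a vector $d\in\mathbb R^{\mathcal V}$ with sum zero, and $v$ is an entry if $d_v<0$. Given coefficients $\lambda>0$ and controls $\Delta$, the state $(q,\pi)$ is defined by a fixed value of $\pi_r$ and

$$\text{net inflow of }q\text{ at }v=d_v\qquad\text{for }v\in\mathcal V,\tag{1}$$

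$$\pi_u-\pi_v=\lambda_aq_a|q_a|\qquad\text{for pipes }a=(u,v),\tag{2}$$

$$\pi_v-\pi_u=\Delta_a\qquad\text{for compressors }a=(u,v).\tag{3}$$

As is customary, we call the squared pressures $\pi_v$ pressures. These equations are the optimality conditions for minimizing $\sum\lambda_a|q_a|^3/3-\sum\Delta_aq_a$ subject to (1). The pipe flows determine the compressor flows, so this problem is strictly convex and coercive. Hence the state exists, is unique, and depends continuously on the data.

Let $0<\delta\le1$, let $\mathcal D$ be a compact set of demands, and put

$$\mathcal U=\mathcal D\times\Lambda,\qquad\Lambda=\prod_{a\text{ pipe}}[\lambda^0_a,(1+\delta)\lambda^0_a].$$

We call $\lambda^0$ nominal. For pressure bounds $\underline\pi,\overline\pi$, the constraint functions are

$$V(\Delta;d,\lambda)=\max_{v\in\mathcal V}\max\{\underline\pi_v-\pi_v,\ \pi_v-\overline\pi_v\},\qquad H(\Delta)=\max_{(d,\lambda)\in\mathcal U}V(\Delta;d,\lambda).$$

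Write $\operatorname{osc}\pi=\max\pi-\min\pi$. The nominal range is $R(\Delta)=\max_{d\in\mathcal D}\operatorname{osc}\pi(\Delta;d,\lambda^0)$. Let $k$ be the number of compressors plus the largest number of entries of any $d\in\mathcal D$, and set

$$S=10\,(k+1)^{2/3}n^{1/3}.$$

We need a standard comparison principle; cf. [20].

**Lemma 2.1.** *Let $(q,\pi)$ and $(q',\pi')$ satisfy (2) and (3) with the same $\lambda,\Delta$, on a graph each of whose components meets a node set $\mathcal T$. Suppose that the net inflow of $q'$ is at least that of $q$ at every node outside $\mathcal T$. Then $\pi'-\pi$ attains its maximum on $\mathcal T$.*

*Proof.* Otherwise the set $X$ of maximizers misses $\mathcal T$, and some arc joins $X$ to its complement. By (3), all such arcs are pipes. By (2), each carries strictly more gas out of $X$ under $q'$ than under $q$. This contradicts the hypothesis summed over $X$. $\square$

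Consider in particular a graph of pipes with prescribed pressures on $\mathcal T$ and zero net inflow elsewhere. The remaining pressures exist by convex minimization. By Lemma 2.1 they are unique, lie between the extreme prescribed values, and are $1$-Lipschitz in these values for the maximum norm. Since $q|q|$ is odd and homogeneous, applying an affine map of $\mathbb R$ to the prescribed values applies the same map to all pressures.

Our hardness results concern the following special case of [10, Assumption 5.1].

**Definition 2.2.** *An instance is elementary if it has exactly one compressor $(r,s)$, which lies on a cycle, and if $\mathcal D=\{0\}$, $\pi_r=1$ and $\Delta\in[0,1]$. The pressure bounds are $[0,1]$ at one node $o$ and $[0,3]$ at all others.*

In an elementary instance, $\pi_v=1+\Delta p_v(\lambda)$ with $p_r=0$, $p_s=1$ and $p_v\in[0,1]$. Hence $R(\Delta)=\Delta$ and

$$V(\Delta;0,\lambda)=\Delta\,p_o(\lambda),\qquad H(\Delta)=\Delta P,\qquad\text{where }P:=\max_{\lambda\in\Lambda}p_o(\lambda).\tag{4}$$

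At $\Delta=1$, every scenario is trivially a $1$-worst case.

## 3. A SENSITIVITY BOUND FOR THE PRESSURES

Fix a state $(q,\pi)$ with $d\in\mathcal D$ and two distinct nodes $v_0,v_1$. For $a=(u,v)$, write $g_a=\pi_u-\pi_v$. Put $\rho_a=\lambda_a|q_a|$ on pipes and $\rho_a=0$ on compressors, so that $g_a=\rho_aq_a$ on pipes. An *adjoint pair* $(i,h)$ consists of a unit flow $i$ from $v_0$ to $v_1$ and a vector $h\in\mathbb R^{\mathcal V}$ with

$$h_v-h_u=\rho_ai_a\qquad\text{for all }a=(u,v).$$

Adjoint pairs control the derivatives of the pressures, even where some flows vanish.

**Lemma 3.1.** *Let $F(t)$ be the value of $\pi_{v_0}-\pi_{v_1}$ for the coefficients $\lambda_ae^{t\theta_a}$, where $|\theta_a|\le\delta$. There is an adjoint pair of the state at $t=0$ with*

$$\limsup_{t\downarrow0}\frac{|F(t)-F(0)|}{t}\le\delta\sum_{a\text{ pipe}}|i_ag_a|.$$

*Proof.* Let primes denote the state at $t>0$. On a pipe,

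$$g_a'-g_a=\rho^t_a(q_a'-q_a)+(e^{t\theta_a}-1)g_a.$$

Here $\rho_a^t$ is $\lambda_ae^{t\theta_a}$ times the difference quotient of $q|q|$ if $q_a'\ne q_a$, and $\rho_a^t=2\rho_a+t$ otherwise. Thus $\rho_a^t>0$ and $\rho_a^t\to2\rho_a$. On compressors $g_a'=g_a$, and we put $\rho_a^t=0$.

Let $i^t$ minimize $\sum\rho_a^ti_a^2$ over unit flows from $v_0$ to $v_1$. There are multipliers $h^t$ with $h^t_v-h^t_u=\rho_a^ti_a^t$ and $h_r^t=0$. Every cycle contains a pipe, so $i^t$ is acyclic and $|i_a^t|\le1$. Since $q'-q$ is a circulation, $\sum_a\rho_a^ti_a^t(q_a'-q_a)=0$. Therefore

$$F(t)-F(0)=\sum_ai_a^t(g_a'-g_a)=\sum_{a\text{ pipe}}i_a^t(e^{t\theta_a}-1)g_a.$$

Take a sequence that attains the upper limit and along which the bounded vectors $(i^t,h^t/2)$ converge. Their limit is the required adjoint pair. $\square$

For a bounded interval $I$, let $\omega_I(x)$ be the distance from $x$ to the nearer endpoint. We write $[Y'](x)$ for the right derivative of $Y$ at $x$ minus the left derivative.

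**Lemma 3.2.** *Every continuous piecewise linear function $Y$ on $I$ satisfies*

$$\int_I|Y'|\le2\Big(\int_I\omega_I\,Y'^2\Big)^{1/2}+3\sum_{x}\omega_I(x)\,|[Y'](x)|.$$

*Proof.* Let $E$ be the integral and $J$ the sum on the right. Let $\ell$ be the length of $I$ and $w$ the right derivative at its midpoint. A kink at $x$ contributes to $Y'-w$ on a set of length $\omega_I(x)$, so $\int|Y'-w|\le J$. Using $\int\omega_I=\ell^2/4$, $\omega_I\le\ell/2$ and Cauchy–Schwarz, we get

$$|w|\,\frac{\ell^2}4\le\int\omega_I|Y'|+\frac\ell2J\le\frac\ell2\big(\sqrt E+J\big).$$

Hence $\int|Y'|\le\ell|w|+J\le2\sqrt E+3J$. $\square$

The next lemma is the main estimate. Flow decomposition alone gives it with $n-1$ in place of $S$.

**Lemma 3.3.** *Every adjoint pair satisfies $\sum_{a\text{ pipe}}|i_ag_a|\le S\operatorname{osc}\pi$.*

*Proof.* Put $R=\operatorname{osc}\pi$ and shift $\pi$ into $[0,R]$. Draw each node $v$ at the point $(h_v,\pi_v)$ of the plane and each arc as a segment. We regard $h$ as time and $\pi$ as position.

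*Step 1: A random trajectory.* Call an arc *flat* if its ends have the same value of $h$. A flat pipe has $\rho_ai_a=0$ and hence $i_ag_a=0$. Non-flat arcs are pipes, and we orient them so that $i_a>0$.

Decompose $i$ into cycles and $v_0$–$v_1$ paths that follow the direction of $i$, with path weights summing to one. Since $h$ does not decrease in this direction, the cycles contain only flat arcs. Choose a path at random according to the weights. It contains a given non-flat arc $a$ with probability $i_a$. If $h_{v_0}=h_{v_1}$, there are no such arcs and we are done.

Otherwise, the values of $h$ at entries and compressors cut $(h_{v_0},h_{v_1})$ into $K\le\min\{k+1,n\}$ open intervals. Here we use that both ends of a compressor have the same value. Over such an interval $I$, the flat arcs of the path are pipes with $i_a\neq0$, so they have $g_a=0$. The path is therefore the graph of a continuous piecewise linear function $Y:I\to[0,R]$, and

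$$\sum_{a\text{ pipe}}|i_ag_a|=\sum_I\mathbb E\int_I|Y'|.\tag{5}$$

*Step 2: Balance of momentum.* For $x\in I$ and $y\in[0,R]$, put

$$\mu(x,y)=\mathbb P(Y(x)=y),\qquad\nu(x,y)=\mathbb E\big([Y'](x)\,\mathbf 1_{Y(x)=y}\big).$$

A non-flat arc has slope $-q_a/i_a$ and probability $i_a$. It contributes $q_a$ to $\nu$ at its head, $-q_a$ at its tail, and nothing in between. So $\nu(x,y)$ is the net inflow of gas, through non-flat arcs, into the nodes drawn at $(x,y)$.

Let $d(x,y)$ be the total demand of these nodes. It is nonnegative, because no entry lies over $I$. Every flat arc at time $x$ is a pipe, and it carries $|q_a|$ from its higher pressure $y_a^+$ to its lower pressure $y_a^-$. By (1),

$$\nu(x,y)=d(x,y)+\sum_{a:\,y_a^+=y}|q_a|-\sum_{a:\,y_a^-=y}|q_a|,\tag{6}$$

where $a$ ranges over the flat pipes at time $x$ with $q_a\ne0$.

In the next two steps we use the following identity. If $F$ is continuous and piecewise smooth on the closure of $I=(x_0,x_1)$, then

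$$\int_I\omega_I\,dF'=F(x_0)+F(x_1)-2F\big(\tfrac{x_0+x_1}2\big).\tag{7}$$

*Step 3: The virial estimate.* Let $Q(x)=\mathbb E\,Y(x)^2\in[0,R^2]$. Between kinks, $Q''=2\,\mathbb E\,Y'^2$. At a kink, $[Q'](x)=2\sum_yy\,\nu(x,y)$, which is nonnegative by (6). Thus (7) gives

$$\mathbb E\int_I\omega_I\,Y'^2\le R^2.\tag{8}$$

*Step 4: The interaction estimate.* Let $\tilde Y$ be an independent copy of $Y$, and consider the piecewise linear function

$$G(x)=\mathbb E|Y(x)-\tilde Y(x)|+4\,\mathbb E\,Y(x)\in[0,5R].$$

Fix $x$ and omit it from the notation. Let $f(y)=\mathbb E\operatorname{sgn}(y-\tilde Y)$ and $W=|Y'_+-\tilde Y'_+|+|Y'_--\tilde Y'_-|$, where subscripts denote one-sided derivatives. Distinguishing the cases $Y\ne\tilde Y$ and $Y=\tilde Y$ yields

$$[G']=2\sum_y(f(y)+2)\,\nu(y)+\mathbb E\big(W\mathbf 1_{Y=\tilde Y}\big).\tag{9}$$

We have $f+2\ge1\ge\mu$, and $f(y^+)-f(y^-)\ge\mu(y^+)+\mu(y^-)$ whenever $y^+>y^-$. Applying (6) twice gives

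$$\sum_y(f(y)+2)\nu(y)\ge\sum_y\mu(y)d(y)+\sum_a|q_a|\big(\mu(y_a^+)+\mu(y_a^-)\big)\ge\sum_y\mu(y)|\nu(y)|.$$

Independent copies $Z,\tilde Z$ of a random variable satisfy $\mathbb E|Z|\le|\mathbb EZ|+\mathbb E|Z-\tilde Z|$. For $\mu(y)>0$, apply this to $Z=[Y']$ conditioned on $Y=y$, and multiply by $\mu(y)^2$. This gives

$$\mu(y)\,\mathbb E\big(|[Y']|\mathbf 1_{Y=y}\big)\le\mu(y)|\nu(y)|+\mathbb E\big(W\mathbf 1_{Y=\tilde Y=y}\big).$$

Summing over $y$ and comparing with (9), we obtain $[G']\ge\mathbb E\big(\mu(Y)\,|[Y']|\big)$. By (7),

$$\mathbb E\sum_{x\in I}\omega_I(x)\,\mu(x,Y(x))\,|[Y'](x)|\le10R.\tag{10}$$

*Step 5: Combining the estimates.* Let $\tau>0$. Call a point over one of the intervals *light* if a node is drawn there and $\mu<\tau$ at that point. The path meets at most $n\tau$ light points in expectation. Cutting the intervals at these points leaves at most $K+n\tau$ pieces in expectation. Every kink inside a piece has $\mu\ge\tau$, and a piece $J\subseteq I$ has $\omega_J\le\omega_I$.

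Apply Lemma 3.2 to each piece. Use Cauchy–Schwarz for the sum over the pieces and again for the expectation. With (8) and (10), this gives

$$\sum_I\mathbb E\int_I|Y'|\le2R\sqrt{(K+n\tau)K}+\frac{30KR}\tau.$$

Take $\tau=9(K/n)^{1/3}$. Since $K\le n$, the right-hand side is at most $(2\sqrt{10}+10/3)K^{2/3}n^{1/3}R\le SR$. The claim follows from (5). $\square$

**Theorem 3.4.** *For every network, every control $\Delta$, all $(d,\lambda)\in\mathcal U$ and all nodes $v$,*

$$|\pi_v(\Delta;d,\lambda)-\pi_v(\Delta;d,\lambda^0)|\le\big(e^{\delta S}-1\big)\operatorname{osc}\pi(\Delta;d,\lambda^0).$$

*Proof.* Write $\lambda_a=\lambda_a^0e^{\theta_a}$ with $|\theta_a|\le\delta$, and let $\pi(t)$ belong to the coefficients $\lambda_a^0e^{t\theta_a}$. The function $\varphi(t)=\operatorname{osc}(\pi(t)-\pi(0))$ is continuous and $\varphi(0)=0$. By Lemmas 3.1 and 3.3, its upper right Dini derivative is at most

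$$\delta S\operatorname{osc}\pi(t)\le\delta S\big(\operatorname{osc}\pi(0)+\varphi(t)\big).$$

Grönwall's inequality gives $\varphi(1)\le(e^{\delta S}-1)\operatorname{osc}\pi(0)$. The claim follows because $\pi_r$ is fixed. $\square$

**Remark 3.5.** The proof also applies to the law $g_a=\lambda_aq_a|q_a|^{p-1}$ for any $p\ge1$, with $\rho_a=\lambda_a|q_a|^{p-1}$ and $\rho^t\to p\rho$. For $p=1$, the values $p_v$ in (4) are the probabilities that a random walk hits $s$ before $r$ [4]. Thus, multiplying the edge weights of an irreducible reversible Markov chain on $n$ states by factors in $[1,1+\delta]$ changes these probabilities by at most $\min\{1,e^{16\delta n^{1/3}}-1\}\le32\,\delta n^{1/3}$.

## 4. A HARD FAMILY OF NETWORKS

We first show how to make a network act in one direction. We then build a cell that behaves like a coin whose best attainable bias reveals a maximum cut. Finally, we amplify this bias.

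A *circuit* is a graph of $m$ pipes with two terminals $r,s$ of level $0$. Every other node has a level in $\{1,\dots,D\}$ and a neighbor of lower level. The level $\ell(a)$ of a pipe is the larger level of its ends. Each pipe has a weight $w_a$ in an interval $[w_a^0,(1+\delta)w_a^0]\subseteq[1/B,B]$.

The *ideal pressures* $z$ are defined level by level, starting from $z_r=0$ and $z_s=1$. At level $\ell$, we require zero net inflow at the nodes of that level. Only the pipes of level $\ell$ are counted, with coefficients $w_a$. The *realization* with parameter $M\ge1$ has coefficients $\lambda_a=M^{\ell(a)}w_a$ and an additional compressor $(r,s)$.

**Lemma 4.1.** *For all weights and all nodes, the realization satisfies $|p_v-z_v|\le2DmB/\sqrt M$.*

*Proof.* Fix $\ell$ and multiply all flows at $\Delta=1$ by $M^{\ell/2}$. Pipes of level $\ell$ then obey (2) with coefficients $w_a$. Since $p\in[0,1]$, each pipe of higher level carries at most $\sqrt{B/M}$. The pipes of level $\ell$ therefore leave imbalances of total absolute value at most $\sigma=m\sqrt{B/M}$ at the nodes of level $\ell$.

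Let $\hat p$ agree with $p$ below level $\ell$ and balance level $\ell$ exactly. On the pipes of level $\ell$, the difference of the two flows runs from larger to smaller values of $p-\hat p$. After merging all lower nodes, it is an acyclic flow with total supply at most $\sigma$. So it is at most $\sigma$ on each pipe.

Both flows are bounded by $w_a^{-1/2}$, so the pressure drops differ by at most $2\sqrt{w_a}\,\sigma\le2mB/\sqrt M$. Every node of level $\ell$ has a lower neighbor, and hence $|p-\hat p|\le2mB/\sqrt M$ on this level. By Lemma 2.1, $|\hat p-z|$ is at most the largest value of $|p-z|$ on lower levels. Induction on $\ell$ completes the proof. $\square$

A *divider* of ratio $\vartheta\in(0,1)$ from $u$ to $u'$ is a new node with two pipes. The pipe to $u$ has weight $w\in[\vartheta/(1+\delta),\vartheta]$, and the pipe to $u'$ has weight $w'\in[1-\vartheta,(1+\delta)(1-\vartheta)]$. The ideal pressure of the divider is $z_u+\frac w{w+w'}(z_{u'}-z_u)$. If $z_u\le U$, $z_{u'}\le U'$ and $U\le U'$, this is at most

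$$(1-\vartheta)U+\vartheta U'.\tag{11}$$

Equality holds if the inputs attain their bounds and the pipes have their *design weights* $\vartheta$ and $1-\vartheta$.

Now take a multigraph as in Theorem 1.2, without isolated vertices, and put

$$c=c_1-c_0,\qquad\zeta=10-c_0-c_1,\qquad\kappa=\frac{\delta}{144(3+\delta)},\qquad y_0=\frac12+25\kappa,\qquad\eta=\frac{c\,\delta}{2304}.$$

Note that $\delta/576\le\kappa\le1/576$. The *cell* has a lower and an upper input and consists of four levels.

1. For each vertex $j$ there is a path from the lower input through new nodes $\bar x_j$ and $x_j$ to the upper input. Its three weights lie in $[1/(1+\delta),1]$, $[1,1+\delta]$ and $[1,1+\delta]$, in this order. There is also a *reference node*, which is a divider of ratio $y_0+\kappa\zeta^2<1$ from the lower to the upper input.
2. For each edge and each of its two orientations $(j,l)$, there is a divider of ratio $1/2$ from $\bar x_l$ to $x_j$.
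3. A *junction* is joined to each of these $2N$ dividers by a pipe with weight in $[1/(1+\delta),1]$. It is joined to the reference node by $N$ parallel pipes with weights in $[1,1+\delta]$.
4. The *output* is a divider of ratio $1/(2y_0)$ from the lower input to the junction.

The outer pipes of the paths and the pipes in item 3 have design weight $1$. A cell has at most $9N$ new nodes and $17N$ pipes.

**Lemma 4.2.** *Let the lower and upper input have pressures $0$ and $1$. In the yes case, some weights give an ideal output pressure of at least $1/2+\eta$. In the no case, all weights give at most $1/2-\eta$.*

*Proof.* Parametrize the middle weight $b_j$ of path $j$ by $1/(2+b_j)=1/3-48\kappa\xi_j$. Then $\xi_j$ ranges over $[0,1]$. Pressure drops along a path are proportional to the weights, so

$$z_{\bar x_j}\le\tfrac13-48\kappa\xi_j,\qquad z_{x_j}\le\tfrac23+48\kappa\xi_j.$$

By (11), the divider $(j,l)$ has pressure at most $1/2+24\kappa(\xi_j-\xi_l)$, and the reference node has pressure at most $y_0+\kappa\zeta^2$.

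Give the junction a trial pressure $y_0+\kappa\tau$ with $|\tau|\le1/2$. This lies above the first of these two bounds and below the second. The net inflow at the junction is then at most $\sqrt\kappa\,\Phi(\xi,\tau)$, where

$$\Phi(\xi,\tau)=N\sqrt{\zeta^2-\tau}-\sum_{(j,l)}\sqrt{25+\tau-24(\xi_j-\xi_l)}.$$

For design weights, all these bounds are equalities.

The function $\Phi(\cdot,0)$ is convex, so it attains its maximum on $\{0,1\}$-vectors. There, an uncut edge contributes $5+5$ to the sum and a cut edge contributes $1+7$. The maximum is thus twice the size of a maximum cut minus $(c_0+c_1)N$. It is at least $cN$ in the yes case and at most $-cN$ in the no case.

All radicands are at least $1/2$, so $\Phi$ is $3N$-Lipschitz in $\tau$. The net inflow is strictly decreasing in the junction pressure. In the yes case, design weights and an optimal $\xi$ therefore give a junction pressure of at least $y_0+\kappa c/3$. In the no case, all weights give at most $y_0-\kappa c/3$. The claim follows from (11), because $\kappa c/(6y_0)\ge\kappa c/4\ge\eta$. $\square$

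Let $L\ge1$ be an integer and $T=2L^2$. The *board* has nodes $o(j,t)$ for $|j|<L$ and $0\le t\le T$, and we write $o(-L,t)=r$ and $o(L,t)=s$. The node $o(j,0)$ is a divider of ratio $(L+j)/(2L)$ from $r$ to $s$, on level $1$. For $t\ge1$, the node $o(j,t)$ is the output of its own cell on levels $4t-2,\dots,4t+1$. This cell has lower input $o(j-1,t-1)$ and upper input $o(j+1,t-1)$. Put $o=o(0,T)$.

The board is a circuit with at most $36NL^3$ nodes, and we may take

$$m\le72NL^3,\qquad D\le9L^2,\qquad B=13L/\delta.\tag{12}$$

In its realization, the compressor lies on a cycle through $o(0,0)$.

**Lemma 4.3.** *There is a number $\beta$ such that some weights give $z_o\ge1/2+\beta$ in the yes case, and all weights give $z_o\le1/2-\beta$ in the no case. It satisfies*

$$\beta\ge\eta L/6\quad\text{if }\eta L\le1,\qquad\qquad\beta\ge1/2-2e^{-\eta L}\quad\text{if }\eta L\ge1.$$

*Proof.* By affine equivariance, a cell with input pressures $z_-,z_+$ has output $(1-p)z_-+pz_+$. Here $p\in[0,1]$ is its output for the inputs $0,1$ and the same weights.

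Define $u^\pm(j,0)=(L+j)/(2L)$, $u^\pm(-L,t)=0$, $u^\pm(L,t)=1$ and

$$u^\pm(j,t)=(\tfrac12\mp\eta)\,u^\pm(j-1,t-1)+(\tfrac12\pm\eta)\,u^\pm(j+1,t-1).$$

Both functions are nondecreasing in $j$. Induction on $t$ with Lemma 4.2 therefore gives $z_{o(j,t)}\ge u^+(j,t)$ for suitable weights in the yes case. It gives $z_{o(j,t)}\le u^-(j,t)$ for all weights in the no case. By symmetry, $u^\pm(0,T)=1/2\pm\beta$ for some $\beta$.

Let $X_t$ be the $\pm1$ walk that starts at $0$, steps up with probability $1/2+\eta$, and stops at $\pm L$. Let $\sigma\le T$ be the number of steps it takes by time $T$. Then

$$\beta=\frac{\mathbb EX_T}{2L}=\frac{\eta\,\mathbb E\sigma}L,\qquad\mathbb EX_T^2=\mathbb E\sum_{t<\sigma}(1+4\eta X_t)\le(1+4\eta L)\,\mathbb E\sigma.$$

Since $|X_T|=L$ or $\sigma=2L^2$, we always have $L^2\le X_T^2+\sigma/2$. For $\eta L\le1$ this yields $\mathbb E\sigma\ge L^2/6$, which is the first bound.

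Now let $\eta L\ge1$. We have $1/2-\beta\le\mathbb P(X_T\ne L)$. If $X_T\ne L$, the unstopped walk visits $-L$ or lies below $L$ at time $T$. The first event has probability $((1-2\eta)/(1+2\eta))^L\le e^{-4\eta L}$. The second requires a deviation of at least $3\eta L^2$ from the mean $4\eta L^2$. By Hoeffding's inequality, it has probability at most $e^{-9\eta^2L^2/4}$. Both probabilities are at most $e^{-\eta L}$. $\square$

**Theorem 4.4.** *Fix rational numbers $\delta_0\in(0,1]$, $\alpha\ge0$ and $\gamma>0$. For elementary instances with $n$ nodes, rational data and $\delta=\delta_0/\lceil n^\alpha\rceil$, the following distinctions are NP-hard.*

*(i) If $\alpha+\gamma<1/3$: between $P\ge1-2^{-n^\gamma}$ and $P\le2^{-n^\gamma}$.*

*(ii) If $\alpha\ge1/3$: between $P\ge\frac12+\delta n^{1/3-\gamma}$ and $P\le\frac12-\delta n^{1/3-\gamma}$.*

*(iii) If $\alpha=0$ and $\varepsilon\in(0,1/2)$ is fixed: between $P\ge1-\varepsilon$ and $P\le\varepsilon$, even when $\lambda^0_a=1$ for every pipe.*

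*Proof.* We reduce from Theorem 1.2. By repeating all edges equally often, we may assume that $N$ is large.

For (i) and (ii), let $C\ge2$ be a constant integer and put

$$n=N^C,\qquad L=\big\lfloor(n/(36N))^{1/3}\big\rfloor,\qquad M=64^n.$$

Realize the board and attach leaves to $r$ until there are $n$ nodes. The leaves carry no flow. Every coefficient has $O(n^2)$ bits, so the construction takes polynomial time. By (12) and Lemma 4.1, $|p_o-z_o|\le4^{-n}$ for large $n$. Moreover,

$$\eta L=\Theta\big(\delta\,n^{1/3-1/(3C)}\big).$$

In case (i), choose $C$ with $1/3-\alpha-1/(3C)>\gamma$. For large $n$ we have $\eta L\ge1$ and $2e^{-\eta L}+4^{-n}\le2^{-n^\gamma}$. In case (ii), choose $C$ with $1/(3C)<\gamma$. For large $n$ we have $\eta L\le1$ and $\eta L/6-4^{-n}\ge\delta n^{1/3-\gamma}$. Both claims follow from Lemma 4.3.

For (iii), we may take $\varepsilon$ rational. Choose a constant $L$ with $\eta L\ge1$ and $2e^{-\eta L}\le\varepsilon/2$. Then $D$ and $B$ are constant and $m=O(N)$. With $M=\lceil4DmB/\varepsilon\rceil^2$, Lemmas 4.1 and 4.3 give the stated gap.

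The numbers $w_a^0$ now come from a finite set of rationals that does not depend on the graph. Multiplying all coefficients by a common denominator leaves $p$ unchanged and makes each $\lambda_a^0$ an integer that is polynomially bounded in $N$. Replace pipe $a$ by a path of $\lambda_a^0$ pipes with coefficients in $[1,1+\delta]$. Coefficients add in series, so $P$ does not change. $\square$

A simpler board shows that the dependence on both $k$ and $n$ in Theorem 3.4 is the right one.

**Proposition 4.5.** *Let $k,L\ge1$ be integers with $\delta L\le1$. There is a network with $k$ compressors, zero demand and $n\le5kL^3$ nodes, together with a control of nominal range $1$, in which some $\lambda\in\Lambda$ moves a pressure by at least $\delta k^{2/3}n^{1/3}/70$.*

*Proof.* Replace every cell of the board by a single node, joined to both inputs by pipes of nominal weight $1$. Give the initial dividers the nominal weights $\vartheta$ and $1-\vartheta$. This circuit has at most $5L^3$ nodes. By the symmetry $j\mapsto-j$, its nominal realization has $p=1/2$ at both $o(0,0)$ and $o$.

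In each row $t\ge1$, raise the weight of every pipe to a lower input to $1+\delta$. The ideal pressures become $u^+$ with $\eta=\delta/(4+2\delta)\in[\delta/6,\delta/4]$. By the bound on $\beta$ in Lemma 4.3 and by Lemma 4.1, we get $p_o-p_{o(0,0)}\ge\delta L/40$ for large $M$.

Take $k$ copies with $\Delta=1$, and identify the node $o$ of each copy with the node $o(0,0)$ of the next. Let the first $o(0,0)$ be the root. No gas passes between copies, since they meet only in cut vertices. The nominal range is $1$, and the pressure at the last output moves by at least $k\delta L/40\ge\delta k^{2/3}n^{1/3}/70$. $\square$

## 5. CONSEQUENCES FOR ROBUST OPTIMIZATION

Theorem 3.4 provides an inexact worst-case evaluation for any placement of the compressors, on or off cycles.

**Corollary 5.1.** *If $d^*$ maximizes $V(\Delta;\cdot,\lambda^0)$ over $\mathcal D$, then $(d^*,\lambda^0)$ is an $\varepsilon_H$-worst case with $\varepsilon_H=(e^{\delta S}-1)R(\Delta)$. If $\mathcal D$ is given by bounds $d_v^-\le d_v\le d_v^+$ for $v\ne r$, with the root balancing the demand, then one of $d^-,d^+$ serves as $d^*$.*

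*Proof.* The function $V$ is $1$-Lipschitz in $\pi$ for the maximum norm, so the first claim follows from Theorem 3.4. For the second, Lemma 2.1 with $\mathcal T=\{r\}$ gives $\pi(d^+)\le\pi(d)\le\pi(d^-)$ for all $d\in\mathcal D$. $\square$

For elementary instances at $\Delta=1$, the nominal scenario thus achieves the tolerance $\min\{1,32\,\delta n^{1/3}\}$. Up to an arbitrarily small power of $n$, no efficient algorithm guarantees more.

**Corollary 5.2.** *Assume P $\ne$ NP, and let $\delta$ be as in Theorem 4.4. No polynomial-time algorithm finds an $\varepsilon_H$-worst case at $\Delta=1$ for all elementary instances if*

*(a) $\alpha<1/3$ and $\varepsilon_H<1$ is constant, or*

*(b) $\alpha\ge1/3$ and $\varepsilon_H=\delta n^{1/3-\gamma}$ with a constant $\gamma>0$.*

*For $\alpha=0$, statement (a) holds even when all pipes have the interval $[1,1+\delta]$.*

*Proof.* On our boards, $z_o$ can be computed from rational weights to exponential accuracy in polynomial time. Indeed, paths and dividers have explicit formulas, and junctions are handled by bisection. By Lemma 2.1, rounding errors only add up over the levels. For subdivided pipes, we first sum the coefficients along each path.

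Run the algorithm on the instances of Theorem 4.4, taking $\varepsilon\le(1-\varepsilon_H)/5$ in part (iii). The returned scenario has $p_o\ge P-\varepsilon_H$. In case (a), the resulting values of $z_o$ in the yes and no cases differ by a positive constant for large $n$. In case (b), they differ by at least $\varepsilon_H-2\cdot4^{-n}$. Computing $z_o$ therefore decides the problem of Theorem 1.2. $\square$

The difficulty also affects methods that never call an adversarial routine. Consider elementary instances in which the upper bound at $o$ is replaced by $1+\varepsilon$, with $\varepsilon\in(0,1)$ part of the input. Then $H(\Delta)=\Delta P-\varepsilon$.

**Corollary 5.3.** *Fix a rational $\delta\in(0,1]$. The following hold for these instances.*

*(a) For every $\gamma<1/3$, it is NP-hard to approximate the largest robustly feasible control within a factor $2^{n^\gamma}$.*

*(b) Let $0\le\varepsilon_H<1$ be constant. Unless NP $=$ coNP, one cannot construct in polynomial time a rational mixed-integer linear system whose projection $F$ onto $\Delta$ satisfies $\{H\le0\}\subseteq F\subseteq\{H\le\varepsilon_H\}$. This holds even for identical pipes.*

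*Proof.* For (a), use Theorem 4.4(i) with $\alpha=0$ and a positive rational exponent $\gamma'\in(\gamma,1/3)$. Put $\varepsilon=2^{-\lfloor n^{\gamma'}\rfloor}$. The largest feasible control is $1$ in the no case and at most $2\varepsilon$ in the yes case.

For (b), use Theorem 4.4(iii) with $1-2\varepsilon>\varepsilon_H$. Then $1\in F$ holds exactly in the no case. Feasibility of mixed-integer linear systems is in NP, so a coNP-hard problem would be in NP. $\square$

## 6. CONCLUSION

For stationary Weymouth networks with boundedly many entries and additive compressors, the adversarial problem over the pressure loss coefficients changes character at a relative uncertainty of about $n^{-1/3}$. Well below this value, the nominal coefficients are nearly a worst case. A power of $n$ above it, no fixed nontrivial tolerance can be guaranteed in polynomial time unless P $=$ NP. The worst-case evaluations assumed in [10] thus carry the full difficulty of an NP-hard problem, even when the outer problem is linear in a single variable.

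Our lower bounds concern general topologies, and those with $\delta\to0$ use exponentially spread coefficients. We have not determined the threshold for polynomially bounded coefficient ratios, for planar networks or for networks of bounded treewidth. The cell also relies on the nonlinearity of the Weymouth equation. For linear laws the upper bound remains valid, but we do not know whether hardness sets in at the same exponent.

## REFERENCES

[1] Aßmann, D., Liers, F., Stingl, M., and Vera, J. C. "Deciding robust feasibility and infeasibility using a set containment approach: an application to stationary passive gas network operations". In: *SIAM J. Optim.* 28.3 (2018), pp. 2489–2517.

[2] Benjamini, I. "Instability of the Liouville property for quasi-isometric graphs and manifolds of polynomial volume growth". In: *J. Theoret. Probab.* 4 (1991).

[3] Bony, J.-M. "Solutions globales bornées pour les modèles discrets de l'équation de Boltzmann, en dimension 1 d'espace". In: *Journées Équations aux Dérivées Partielles* (1987).

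[4] Bollobás, B. *Modern Graph Theory*. Springer, 1998, Chapter IX.

[5] Braverman, M., Garg, S., and Zamir, O. "Tight space complexity of the coin problem". In: *Proc. FOCS* (2021).

[6] Brody, J. and Verbin, E. "The coin problem and pseudorandomness for branching programs". In: *Proc. FOCS* (2010).

[7] Ding, J. and Peres, Y. "Sensitivity of mixing times". 2013. arXiv:1304.0244.

[8] Glimm, J. "Solutions in the large for nonlinear hyperbolic systems of equations". In: *Comm. Pure Appl. Math.* 18 (1965).

[9] Håstad, J. "Some optimal inapproximability results". In: *J. ACM* 48.4 (2001), pp. 798–859.

[10] Kuchlbauer, M. "Outer approximation for generalized convex mixed-integer nonlinear robust optimization problems". Preprint.

[11] Kuchlbauer, M., Liers, F., and Stingl, M. "Adaptive bundle methods for nonlinear robust optimization". In: *INFORMS J. Comput.* 34.4 (2022), pp. 2106–2124.

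[12] Kuchlbauer, M., Liers, F., and Stingl, M. "Outer approximation for mixed-integer nonlinear robust optimization". In: *J. Optim. Theory Appl.* 195.3 (2022), pp. 1056–1086.

[13] O'Cinneide, C. A. "Entrywise perturbation theory and error analysis for Markov chains". In: *Numer. Math.* 65 (1993).

[14] Pfetsch, M. E., Schmidt, M., Skutella, M., and Thürauf, J. "Potential-based flows—an overview". Optimization Online, 2026.

[15] Rohn, J. and Kreinovich, V. "Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard". In: *SIAM J. Matrix Anal. Appl.* 16 (1995).

[16] Schild, A., Rao, S., and Srivastava, N. "Localization of electrical flows". In: *Proc. SODA* (2018). arXiv:1708.01632.

[17] Scellier, B. and Mishra, S. "A universal approximation theorem for nonlinear resistive networks". Preprint, 2023.

[18] Serre, D. "Hard spheres dynamics: weak vs strong collisions". In: *Arch. Ration. Mech. Anal.* 240 (2021).

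[19] Thürauf, J. "Deciding the feasibility of a booking in the European gas market is coNP-hard". In: *Ann. Oper. Res.* 318 (2022).

[20] Vuffray, M., Misra, S., and Chertkov, M. "Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: general analysis and application to natural gas flows". 2015. arXiv:1504.00910.
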